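# On stabilization via non-smooth control Lyapunov functions under coloured noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-smooth control Lyapunov function yields a discontinuous sampled feedback, namely steepest descent on its inf-convolution. The existing guarantee for this feedback under coloured noise requires a small noise amplitude. We determine when small noise *power* is enough. The noise is additive and is the output of a scalar linear filter driven by an arbitrary square-integrable vector martingale. Suppose that the step response $K$ of the filter is the survival probability of a Lévy process without upward jumps. Then the feedback practically stabilizes the system with high probability on finite horizons, whatever the amplitude, for all small sampling periods $\delta$. The optimization error may be any fixed fraction of $K(\delta)$ times the Lyapunov decay rate, and this constant is sharp for filters without feedthrough. Up to a constant gain, no other stable filter without feedthrough and dead time has this property. For each of them we construct a system, an exact steepest descent feedback, and non-Gaussian inputs of vanishing power under which the state escapes to infinity. In particular, the guarantee holds for a first-order low-pass filter and fails for two such filters in series.

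## I. Introduction

Clarke, Ledyaev, Sontag and Subbotin [2] proved that every asymptotically controllable system is stabilized by a sampled feedback. Their feedback minimizes the decay rate of the inf-convolution of a non-smooth control Lyapunov function. Feedbacks of this kind tolerate measurement errors that are small compared with the sampling period [4], [5], as well as small optimization errors and disturbances [6], [7].

Osinenko, Yaremenko and Malaniya [1] took this method to systems driven by a random process $Z_t$. Their main theorem needs a small almost sure bound on $\|Z_t\|$. They motivate the model by observing that bounded noise can imitate Brownian motion. However, noise that does so has a short correlation time and a *large* amplitude, and the theorem then gives no information. Their results for Brownian noise [1], [8] assume a twice differentiable Lyapunov function. Cesaroni [9] showed, in an open-loop setting, that a semiconcave control Lyapunov function survives a small Brownian perturbation.

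This leaves the case of a non-smooth Lyapunov function and a fast, zero-mean, correlated noise whose amplitude may exceed the control authority. With a smooth Lyapunov function such noise averages out [10]. With a non-smooth one it need not. The integrated noise acts like a small measurement error, and robustness to all small measurement errors under arbitrarily fast sampling forces the existence of a smooth control Lyapunov function [3]. Near its switching set, the feedback can become correlated with the noise and turn it into a steady drift.

**Contribution.** For additive noise obtained by filtering a martingale, we identify the filters for which this cannot happen.

- Theorem 1 replaces the amplitude condition by a power condition whenever the step response is a *survival function* (Definition 4). The estimate holds on finite horizons, and in long-run average under global bounds on the data. It is uniform over all such filters. It covers Brownian, Ornstein–Uhlenbeck and Doering–Cai–Lin noise, and Riemann–Liouville fractional Brownian motion with Hurst index above $1/2$.
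- Theorem 2 concerns stable filters without feedthrough and dead time. It shows that the condition on the filter is necessary for a guarantee that covers all systems, steepest descent policies and martingale inputs. It also shows that the admissible optimization error in Theorem 1 is sharp.

Survival functions are normalized scale functions of Lévy processes, and we use their standard theory [11]. The corrector in our Lyapunov estimate is in the spirit of perturbed test functions [10]. Combining concavity inequalities across past times with positive weights is reminiscent of Zames–Falb multipliers [12]. Alfonsi [13] characterized a different class of kernels, those preserving non-negativity, and Lemma 3 uses a triangular inversion similar to his. We are not aware of an earlier link between scale functions and feedback stabilization.

**Table of notation**

| Symbol | Meaning |
|---|---|
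| $\mathbb U$ | control set, a subset of a Euclidean space |
| $\mathcal B_R$ | closed Euclidean ball of radius $R$ about the origin |
| $\delta$, $t_k$, $x_k$ | sampling period, $k\delta$, and $X_{t_k}$ |
| $[s]$ | $\delta\lfloor s/\delta\rfloor$ |
| $\mathcal D_vL$ | lower Dini derivative of $L$ in direction $v$ |
| $a^+$ | $\max(a,0)$ |

**Structure of the paper.** Section II gives the definitions. Sections III and IV state the stabilization theorem and its converse. The proofs are in the appendix.

## II. Preliminaries

We study the sample-and-hold system
$$
dX_t=f(X_t,U_t)\,dt+dW_t,\qquad U_t=\mu(x_k)\ \text{ for } t\in[t_k,t_{k+1}), \tag{1}
$$
with a deterministic initial state $x_0\in\mathbb R^n$. The process $W$ is continuous, so (1) is solved path by path.

**Definition 1.** A continuous function $L$ is a *control Lyapunov function* if, for all $x$,
$$
\alpha_1(\|x\|)\le L(x)\le\alpha_2(\|x\|),\qquad \inf_{v\in\overline{\mathrm{co}}f(x,\mathbb U)}\mathcal D_vL(x)\le-\alpha_3(\|x\|).
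$$
Here $\alpha_1,\alpha_2\in\mathcal K_\infty$, and $\alpha_3$ is non-decreasing, zero at zero and positive elsewhere.

For $\lambda>0$, the inf-convolution of $L$ is
$$
L_\lambda(x)=\min_y\Big(L(y)+\frac{\|y-x\|^2}{2\lambda^2}\Big).
$$

**Definition 2.** A Borel map $\mu:\mathbb R^n\to\mathbb U$ is a *$(\lambda,\eta)$-policy* if there is a Borel choice of minimizers $y(x)$ such that $\zeta(x)=(x-y(x))/\lambda^2$ satisfies
$$
\langle\zeta(x),f(x,\mu(x))\rangle\le\inf_{u\in\mathbb U}\langle\zeta(x),f(x,u)\rangle+\eta .
$$

The number $\eta\ge0$ is the optimization error, and ties may be broken arbitrarily. In [1], $f$ is evaluated at $y(x)$ instead of $x$. On bounded sets, that variant adds to $\eta$ a term which vanishes as $\lambda\to0$. This term must be counted in the tolerance below.

**Definition 3.** A *step response* is a function $K$ that is continuous and of bounded variation on $[0,\infty)$ and vanishes on $(-\infty,0)$. Let $M$ be a càdlàg square-integrable $\mathbb R^n$-valued martingale in a filtration $(\mathcal F_t)$, with $\mathbb EM_0=0$. Put $M_t=0$ for $t<0$. If $K(0)\ne0$, we require $M$ to be continuous with $M_0=0$. The *filtered noise* with input $M$ is
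$$
W_t=\int_{[0,t]}K(t-u)\,dM_u=\int_{[0,t]}M_{t-\tau}\,dK(\tau). \tag{2}
$$

If $K$ is smooth and $K(0)=0$, then $dW_t=Z_t\,dt$, where $Z$ is the white noise $dM$ passed through the filter with transfer function
$$
G(q)=\int_{[0,\infty)}e^{-q\tau}\,dK(\tau).
$$
The input may be degenerate and non-Gaussian, and its intensity may depend on the state and the control.

**Definition 4.** $K$ is a *survival function* if
$$
K(\tau)=\mathbb P\Big[\inf_{u\ge0}Y_u\ge-\tau\Big]
$$
for a real Lévy process $Y$ that starts at $0$, has no upward jumps, and tends to $+\infty$.

The process $Y$ only describes the shape of $K$ and is unrelated to $M$. Survival functions are continuous on $[0,\infty)$. If $\psi$ is the Laplace exponent of $Y$, then $G(q)=\psi'(0+)\,q/\psi(q)$ by [11, (2.10)]. The Lévy–Khintchine formula therefore shows that $K$ is a survival function exactly when
$$
\frac1{G(q)}=1+bq+\int_0^\infty(1-e^{-qx})\,\upsilon(x)\,dx,\qquad q>0, \tag{3}
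$$
with $b\ge0$ and a non-increasing $\upsilon\ge0$ for which the integral is finite. Up to a factor, $\upsilon$ is the tail of the Lévy measure of $Y$.

## III. Main theorem

**Theorem 1.** Assume the following for system (1).

> **(A1)** $f$ is Borel. On bounded sets of states it is bounded and Lipschitz in $x$, uniformly in $u$.
>
> **(A2)** $L$ is a control Lyapunov function.
>
> **(A3)** $\mu$ is a $(\lambda,\eta)$-policy, and $\delta\le1$.
>
> **(A4)** $W$ is a filtered noise whose step response $K$ is a survival function.

Then the following claims hold.

**(C1)** Let $0<r<R$, let $\rho>0$ satisfy $\alpha_2(\rho)<\alpha_1(r)$, and let $0\le\gamma<\alpha_3(\rho)$. There are $R^*,T_0,\lambda_0>0$ and, for each $\lambda\le\lambda_0$ and $T\ge T_0$, a constant $C$ with the following property. If $x_0\in\mathcal B_R$ and
$$
\eta\le\gamma K(\delta), \tag{4}
$$
then, with $w^2=\mathbb E\|M_T\|^2$,
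$$
\mathbb P\big[X_t\in\mathcal B_{R^*}\text{ on }[0,T],\ \ X_t\in\mathcal B_r\text{ on }[T_0,T]\big]\ge1-C\big(\delta^{1/2}+w^{1/3}\big).
$$

**(C2)** Suppose also that $f$ is bounded, and that $f$ and $L$ are globally Lipschitz in $x$ with constants $\mathrm{Lip}_f$ and $\mathrm{Lip}_L$. If $\mathbb E\|M_t\|^2\le\bar\sigma^2(1+t)$ for all $t$, with $\bar\sigma\le1$, then
$$
\limsup_{N\to\infty}\frac1N\sum_{k<N}\mathbb E\,\alpha_3(\|y(x_k)\|)\le\frac{\eta}{K(\delta)}+4\lambda^2\mathrm{Lip}_f\mathrm{Lip}_L^2+C\big(\delta+\bar\sigma^{2/3}\big).
$$
Here $\|y(x)-x\|\le2\lambda^2\mathrm{Lip}_L$, and $C$ depends only on $f$, $L$ and $\lambda$.

In both claims, the constants are independent of $K$, $M$, $\mu$, $\eta$, $\delta$ and $x_0$.

**Corollary 1.** Claim (C1) applies to the following noises.

1. *Itô noise* $dW_t=\sigma_t\,dB_t$, with $B$ a Brownian motion and $\sigma_t$ a bounded progressively measurable matrix, such as $\sigma(X_t,U_t)$. Here $K\equiv1$.
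2. *First-order coloured noise* $dW_t=Z_t\,dt$, where $Z$ is stationary, centred and square-integrable, and $dZ_t=-\theta^{-1}Z_t\,dt+dN_t$ for a square-integrable martingale $N$. Here
$$
K(\tau)=1-e^{-\tau/\theta},\qquad w^2=\theta(\theta+2T)\,\mathbb E\|Z_0\|^2 .
$$
3. *Fractional noise* $W_t=\sigma\int_0^t(t-u)^{H-1/2}\,dB_u$, with $1/2<H<1$ and a constant matrix $\sigma$. On $[0,T]$, $K$ is a positive multiple of $\tau^{H-1/2}$, and $w\le C_{H,T}\|\sigma\|$.

**Remark 1.** Item 2 contains Ornstein–Uhlenbeck noise and the Doering–Cai–Lin noise [14] used in [1], multiplied by any constant matrix. For bounded $\theta$, only the power $\theta\,\mathbb E\|Z_0\|^2$ has to be small. For exact policies, no relation between $\delta$ and $\theta$ is needed.

**Remark 2.** Condition (4) ties the accuracy of the optimizer to the sampling rate. In item 2 with $\delta\ll\theta$, the admissible error is about $\gamma\delta/\theta$. Faster sampling thus calls for more accurate optimization.

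**Remark 3.** The idea of the proof is as follows. For a survival function, the forecast of the next noise increment is a positive combination of differences between the present noise and earlier forecasts of it. Semiconcavity bounds the effect of each difference by a past change of $L_\lambda$, plus a term involving past controls. The minimizing property of the policy bounds that term. At least the fraction $K(\delta)$ of the nominal decay is left to pay for $\eta$.

## IV. Necessity and sharpness

We say that $K$ has *no feedthrough* if $K(0)=0$. It has *no dead time* if it does not vanish identically on any interval $[0,\varepsilon]$.

**Theorem 2.** Let $K$ be a step response with no feedthrough and no dead time. Consider either of the following cases.

> **(a)** $K$ is not a constant multiple of a survival function, $\eta=0$, and $\hat\delta>0$ is a suitable number depending on $K$.
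>
> **(b)** $K$ is a survival function, $\hat\delta>0$ is arbitrary, and $\eta>K(\hat\delta)$.

Let $0<\bar p<1$. Then there exist

- a system $f(x,u)=u$ on some $\mathbb R^n$, with $\mathbb U$ a compact box,
- a piecewise linear control Lyapunov function with $\alpha_3=1$ on $(0,\infty)$,
- a map $\mu$ that is a $(\lambda,\eta)$-policy for every $\lambda\le1/4$,
- a sequence of sampling periods tending to $0$, and constants $v>1$ and $C$,

with the following property. For each $\delta$ in the sequence there is an input $M$ with $\mathbb E\|M_t\|^2\le C\delta(t+\delta)$ such that the solution of (1), with step response $\tau\mapsto K(\hat\delta\tau/\delta)$ and $x_0=(2,\dots,2)$, satisfies
$$
\mathbb P\Big[\,\big|X^i_t-2-(v-1)t\big|\le C\delta\ \text{ for all } i \text{ and all } t\ge0\Big]\ge1-\bar p .
$$

The rescaled step response takes the value $K(\hat\delta)$ at $\delta$. Case (b) therefore shows that (C1) becomes false if $\gamma$ may exceed $\alpha_3(\rho)$ by any amount.

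**Corollary 2.** For a step response $K$ with no feedthrough and no dead time, the following are equivalent.

1. $K$ is a constant multiple of a survival function, that is, a multiple of $G$ satisfies (3).
2. For every $f$ and $L$ satisfying (A1) and (A2), and all $0<r<R$, there are $T_0,\lambda_0>0$ with the following property. Let $\lambda\le\lambda_0$, $T\ge T_0$, $x_0\in\mathcal B_R$, and let $\mu$ be a $(\lambda,0)$-policy. Under filtered noise with step response $K(\cdot/\theta)$, the probability that $X_t\in\mathcal B_r$ on $[T_0,T]$ tends to one whenever $\delta$, $\theta$ and $\mathbb E\|M_T\|^2$ tend to zero.

**Remark 4.** The right side of (3) is $O(q)$ as $q\to\infty$. Hence every stable rational filter of relative degree at least two fails the criterion, for example $G(q)=(1+q)^{-2}$. So does every non-monotone step response.

**Remark 5.** The failure is due to non-smoothness. If $L$ is continuously differentiable, the chain rule applied to $L(X_t-W_t)$ shows that any uniformly small $W$ is harmless, whatever the filter.

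**Remark 6.** The examples in Theorem 2 have a large dimension, a specially designed non-Gaussian input, and a particular way of breaking ties. They rule out a general guarantee. They do not show that every policy fails for these filters, or that a Gaussian input causes failure.

## V. Conclusion

Steepest descent on a non-smooth control Lyapunov function tolerates additive filtered noise of small power and arbitrary amplitude when the step response is a survival function. Among stable filters without feedthrough and dead time, this condition is necessary up to a constant gain, and the tolerance (4) is sharp. We have not determined the corresponding class of filters for Gaussian inputs alone, nor treated a state-dependent gain placed after the filter.

## Appendix

### A. Decomposition of a survival function

Let $K$ be a survival function and put $\kappa=K(\delta)$. The strong Markov property at the first passage of $Y$ below $-a$ gives
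$$
K(a+b)-K(a)=\mathbb P[-a-b\le\inf Y<-a]\le K(b),\qquad a,b\ge0. \tag{5}
$$
Since $K(\infty)=1$, it follows that $K>0$ on $(0,\infty)$. For $s>0$ and $\tau\in\mathbb R$, define
$$
d_s(\tau)=K(\tau)-K(\tau-[s])\,\mathbb I\{s\le\tau\}\ \ge0 .
$$

**Lemma 1.** For each $\varepsilon\in(0,\delta)$ there is a finite measure $\nu$ on $(\varepsilon,\infty)$ such that
$$
K(\tau+\delta)-K(\tau)=\int d_s(\tau)\,\nu(ds)+\chi(\tau),\qquad\tau\in\mathbb R, \tag{6}
$$
where $|\chi|\le\kappa$ and $\chi=0$ outside $[-\delta,\varepsilon)$. Moreover:

- (i) $\kappa':=1-\delta^{-1}\int[s]\,\nu(ds)\ge\kappa$.
- (ii) $\sum_{m\in\mathbb Z}\int d_s(\varphi+m\delta)^2\,\nu(ds)\le3\kappa'$ for every $\varphi$.
- (iii) $K(\tau)\,\nu((\tau,\infty))\le\kappa$ for $\tau\ge0$, and $\int_{s<\delta}s^2\,\nu(ds)\le4\delta^2$.

*Proof.* Let $S_1=\inf\{u:Y_u\notin[-\varepsilon,\delta)\}$, and let $S$ be the first time from $S_1$ on at which $Y\in\delta\mathbb Z$. Both times are finite, because $Y\to\infty$ without upward jumps. The event $A=\{Y_{S_1}=\delta\}$ has probability at least $K(\varepsilon)>0$.

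Off $A$, put $s=-\min_{[0,S]}Y$. Then $s>\varepsilon$, and the minimum is attained in $[S_1,S]$. On its way up, $Y$ cannot skip a lattice point, so $Y_S=-[s]$. For $\tau\ge\varepsilon$, the strong Markov property at $S$ gives
$$
K(\tau)=\mathbb P[A]\,K(\tau+\delta)+\mathbb E\big[K(\tau-[s])\,\mathbb I\{s\le\tau\};A^c\big].
$$
Set $\nu=\mathbb P[s\in\cdot\,;A^c]/\mathbb P[A]$. This proves (6) with $\chi=0$ for $\tau\ge\varepsilon$.

For $0\le\tau\le\varepsilon$, we have $d_s(\tau)=K(\tau)\le d_s(\varepsilon)$. By (5), both $K(\tau+\delta)-K(\tau)$ and $\int d_s(\tau)\nu(ds)$ thus lie in $[0,\kappa]$ for every $\tau$. Both vanish for $\tau<-\delta$. This gives the claims on $\chi$.

(i) Sum (6) over $\tau=\varphi+m\delta$, $m\ge0$, with $\varepsilon<\varphi<\delta$. Since $d_s(\tau)\ge K(\tau)-K(\tau-[s])$, telescoping gives $1-K(\varphi)\ge\delta^{-1}\int[s]\,\nu(ds)$. Let $\varphi\uparrow\delta$.

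(ii) Write $d_s^2=2Kd_s-\big(K^2-(K-d_s)^2\big)$, and sum over the lattice. At most one lattice point lies in $[0,\varepsilon)$, so (6) gives
$$
\sum 2K(\tau)\int d_s(\tau)\,\nu(ds)\le\sum\big(K(\tau+\delta)^2-K(\tau)^2\big)+2\kappa=1+2\kappa .
$$
Also $0\le K(\tau)-d_s(\tau)\le K(\tau-[s])$, so $\sum\big(K^2-(K-d_s)^2\big)\ge[s]/\delta$. The total is at most $2\kappa+\kappa'\le3\kappa'$.

(iii) The first bound holds because $d_s(\tau)=K(\tau)$ for $s>\tau$. For $0<\tau\le\delta$, (5) gives $\kappa\le2\delta K(\tau)/\tau$, so $\nu((\tau,\infty))\le2\delta/\tau$. Multiply by $2\tau$ and integrate over $(0,\delta)$. ∎

### B. Decay

In this subsection, $f$ is bounded by $C_0$ and is $C_0$-Lipschitz in $x$. We are given a function $V$ and a Borel map $p$ with $\|p\|\le C_0$ and
$$
V(x')\le V(x)+\langle p(x),x'-x\rangle+C_0\|x'-x\|^2\qquad\text{for all }x,x'. \tag{7}
$$
Subdividing a segment shows that $V$ is $C_0$-Lipschitz. Put $h(x)=\inf_u\langle p(x),f(x,u)\rangle$, and assume that
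$$
\langle p(x),f(x,\mu(x))\rangle\le h(x)+\eta .
$$
We write $V_k,p_k,h_k$ for the values at $x_k$. Constants $C$ depend only on $C_0$.

**Lemma 2.** Assume (A4) and $\delta\le1$. Let $\vartheta\ge\delta$, $T=N\delta$ and $w^2=\mathbb E\|M_T\|^2$. There are random variables $B_0,\dots,B_N$ and $\Xi\ge0$ such that, for all $0\le k_1\le k_2\le N$,
$$
(V_{k_2}+B_{k_2})-(V_{k_1}+B_{k_1})\le\delta\sum_{k_1\le k<k_2}\Big(h_k+\frac\eta\kappa\Big)+\Xi. \tag{8}
$$
They satisfy $|B_0|\le C\vartheta$ and
$$
\mathbb E\,\Xi+\delta\sum_{k\le N}\mathbb E|B_k|\le C\big(T\vartheta+w+w^2+w\sqrt{T/\vartheta}\big). \tag{9}
$$

*Proof.* Extend $X$ to negative times by solving the noiseless equation backwards with the constant control $\mu(x_0)$. Let $\mathsf m$ be the measure on $[0,T]$ with $\mathsf m([0,t])=\mathbb E\|M_t\|^2$. For deterministic $\phi$, we have $\mathbb E\|\int\phi\,dM\|^2=\int\phi^2\,d\mathsf m$. Choose $\varepsilon$ so small that
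$$
\sum_{k\le N}\mathsf m\big((t_k-\varepsilon,t_k)\big)^{1/2}\le w, \tag{10}
$$
and take $\nu$ from Lemma 1. Put $D_{k,s}=\int d_s(t_k-u)\,dM_u$. By (6) and Lemma 1(ii),
$$
W_{t_{k+1}}-W_{t_k}=\int D_{k,s}\,\nu(ds)+\int\chi(t_k-u)\,dM_u, \tag{11}
$$
$$
\sum_{k\le N}\int\mathbb E\|D_{k,s}\|^2\,\nu(ds)\le3\kappa'w^2. \tag{12}
$$

*Step 1: one sampling interval.* By (7) and the assumption on $\mu$,
$$
V_{k+1}-V_k\le\delta(h_k+\eta)+\langle p_k,W_{t_{k+1}}-W_{t_k}\rangle+Q_k, \tag{13}
$$
where $Q_k=C\|x_{k+1}-x_k\|^2+C\int_{t_k}^{t_{k+1}}\|X_t-x_k\|\,dt$.

Since $K$ is non-decreasing, $\mathbb E\|W_t-W_{t_k}\|^2$ is non-decreasing in $t\ge t_k$. The increments of $K$ along a lattice of step $\delta$ are at most $\kappa$ and sum to one. Hence $\sum_k\mathbb E\|W_{t_{k+1}}-W_{t_k}\|^2\le\kappa w^2$, and
$$
\sum_{k<N}\mathbb EQ_k\le C(T\delta+\kappa w^2). \tag{14}
$$

*Step 2: comparison with an earlier forecast.* Fix $k$ and $s$. Put $\sigma=t_k-s$ and $t'=t_k-[s]$, so that $t'-\delta<\sigma\le t'$. The control is constant on $[\sigma,t')$ and is $\mathcal F_\sigma$-measurable.

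Let $\tilde X_{k,s}$ be the state that would be reached at time $t'$ if $M$ were stopped at time $\sigma$. It is $\mathcal F_\sigma$-measurable. Put
$$
I_t=\int_{(\sigma,t]}K(t-u)\,dM_u\quad(\sigma\le t\le t'),\qquad I_{k,s}=I_{t'}.
$$
Then
$$
X_{t'}-\tilde X_{k,s}=I_{k,s}+F,\qquad x_k-\tilde X_{k,s}=D_{k,s}+\int_{t'}^{t_k}f(X_t,U_t)\,dt+F,
$$
where $F$ is the difference of the two drift integrals over $[\sigma,t']$. We have $\|F\|\le Cs$. Grönwall's inequality also gives $\|F\|\le C\int_\sigma^{t'}\|I_t\|\,dt$.

Apply (7) at $x_k$ and at $\tilde X_{k,s}$, and use the definition of $h$:
$$
\begin{aligned}
\langle p_k,x_k-\tilde X_{k,s}\rangle&\le V_k-V(\tilde X_{k,s})+C\|x_k-\tilde X_{k,s}\|^2,\\
-V(\tilde X_{k,s})&\le-V(X_{t'})+\langle p(\tilde X_{k,s}),I_{k,s}+F\rangle+C\|I_{k,s}+F\|^2,\\
-\langle p_k,f(X_t,U_t)\rangle&\le-h_k+C\|X_t-x_k\|.
\end{aligned}
$$
Together these give
$$
\langle p_k,D_{k,s}\rangle\le V_k-V(X_{t_k-[s]})-[s]h_k+\langle p(\tilde X_{k,s}),I_{k,s}\rangle+Q_{k,s}, \tag{15}
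$$
where
$$
Q_{k,s}=C\Big(s^2+\|D_{k,s}\|^2+\|I_{k,s}\|^2+\int_\sigma^{t'}\|I_t\|\,dt+\int_{t'}^{t_k}\|W_{t_k}-W_t\|\,dt\Big).
$$
In this expression, $I_t$ and $W_{t_k}-W_t$ are integrals against $dM_u$ of kernels lying between $0$ and $d_s(t_k-u)$. Their second moments are therefore at most $\mathbb E\|D_{k,s}\|^2$, and
$$
\mathbb EQ_{k,s}\le C\big(s^2+\mathbb E\|D_{k,s}\|^2\big). \tag{16}
$$

*Step 3: cutting off the remote past.* Put
$$
\beta_s=\min(1,[s]/\vartheta),\qquad\nu_0(ds)=(1-\beta_s)\,\nu(ds),
$$
$$
\kappa_*=1-\frac1\delta\int[s]\,\nu_0(ds)=\kappa'+\frac1\delta\int\beta_s[s]\,\nu(ds).
$$
We have $\beta_s\le[s]/\vartheta$ and $(1-\beta_s)[s]\le\vartheta\beta_s$. For $s\ge\delta$, we also have $\beta_s\ge\delta/\vartheta$ and $s\le2[s]$. With Lemma 1, these facts yield
$$
\kappa_*\ge\max\Big(\kappa',\frac\delta\vartheta\Big),\qquad\int\beta_s^2\,\nu(ds)\le\frac{\delta\kappa_*}\vartheta,\qquad\int s^2\,\nu_0(ds)\le4\delta^2+4\vartheta\delta\kappa_*\le8\vartheta\delta\kappa_*. \tag{17}
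$$

Insert (11) into (13), and apply (15) to the part $\nu_0$ of $\nu$. This gives
$$
V_{k+1}-V_k-\int\big(V_k-V(X_{t_k-[s]})\big)\,\nu_0(ds)\le\delta(\kappa_*h_k+\eta)+\Theta_k, \tag{18}
$$
where
$$
\begin{aligned}
\Theta_k={}&Q_k+\int Q_{k,s}\,\nu_0(ds)+\int\beta_s\langle p_k,D_{k,s}\rangle\,\nu(ds)\\
&+\Big\langle p_k,\int\chi(t_k-u)\,dM_u\Big\rangle+\int\langle p(\tilde X_{k,s}),I_{k,s}\rangle\,\nu_0(ds).
\end{aligned}
$$

*Step 4: the errors are proportional to $\kappa_*$.* For each of the five terms of $\Theta_k$, we bound the expected maximum of its absolute partial sums.

By (12), (14), (16) and (17), the first two terms contribute at most $C\kappa_*(T\vartheta+w^2)$.

By the Cauchy–Schwarz inequality, (12) and (17), the third contributes at most
$$
C\,(N\delta\kappa_*/\vartheta)^{1/2}(3\kappa'w^2)^{1/2}\le C\kappa_*w\sqrt{T/\vartheta}.
$$

In the fourth term, the range $u<t_k$ contributes at most $C\kappa w$ by (10). On the range $u\ge t_k$ the integrand is predictable, because $X$ is continuous and adapted. It is bounded by $C\kappa$ and supported on $[t_k,t_{k+1}]$. Doob's inequality bounds this contribution by $C\kappa w$.

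In the fifth term, consider the part $[s]=j\delta$ for a fixed $j\ge0$. By the stochastic Fubini theorem, it equals $\int_{(t_{k-j-1},t_{k-j}]}\langle\Phi_u,dM_u\rangle$, with the predictable integrand
$$
\Phi_u=K(t_{k-j}-u)\int_{\{[s]=j\delta,\ s>t_k-u\}}p(\tilde X_{k,s})\,\nu_0(ds).
$$
For $j=0$, Lemma 1(iii) gives $\|\Phi_u\|\le C\kappa$. For $j\ge1$, we have $\|\Phi_u\|\le C\kappa\,\nu\{[s]=j\delta\}$, and these masses sum to at most one by Lemma 1(i). Applying Doob's inequality for each $j$ and summing over $j$ gives $C\kappa w$.

Since $\kappa\le\kappa_*$, the variable
$$
\Xi=\kappa_*^{-1}\max_{k_1\le k_2\le N}\Big|\sum_{k_1\le k<k_2}\Theta_k\Big|
$$
obeys the bound in (9).

*Step 5: telescoping.* Define
$$
B_k=\kappa_*^{-1}\int\sum_{i=1}^{[s]/\delta}(V_k-V_{k-i})\,\nu_0(ds).
$$
When $k$ increases by one, $\sum_{i=1}^j(V_k-V_{k-i})$ changes by $j(V_{k+1}-V_k)-(V_k-V_{k-j})$. The left side of (18) therefore equals
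$$
\kappa_*\big((V_{k+1}+B_{k+1})-(V_k+B_k)\big).
$$
Summing (18) and dividing by $\kappa_*\ge\kappa$ proves (8).

The Lipschitz property of $V$ and the kernel comparison in Step 2 give
$$
\delta\,\mathbb E|B_k|\le C\kappa_*^{-1}\int\big(s^2+\mathbb E\|D_{k,s}\|^2\big)\,\nu_0(ds).
$$
By (12) and (17), this proves the rest of (9). Finally, $B_0$ is deterministic and $D_{0,s}=0$, so $|B_0|\le C\vartheta$. ∎

### C. Proof of Theorem 1

We use three standard facts about the inf-convolution [2]. Write $y=y(x)$.

First, using $y$ as a competitor at $x'$ gives
$$
L_\lambda(x')\le L_\lambda(x)+\langle\zeta(x),x'-x\rangle+\frac{\|x'-x\|^2}{2\lambda^2}. \tag{19}
$$
Second, minimality of $y$ gives $\langle\zeta(x),v\rangle\le\mathcal D_vL(y)$ for all $v$. Hence
$$
\inf_u\langle\zeta(x),f(y,u)\rangle\le-\alpha_3(\|y\|). \tag{20}
$$
Third,
$$
\tfrac12\|\zeta(x)\|\,\|x-y\|=\frac{\|x-y\|^2}{2\lambda^2}=L_\lambda(x)-L(y)\le L(x)-L(y). \tag{21}
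$$
Thus $y\to x$ uniformly on bounded sets as $\lambda\to0$. By continuity of $L$, all quantities in (21) then tend to zero uniformly on bounded sets.

**(C1).** Choose levels $\alpha_2(\rho)<l_0<l_1<\alpha_1(r)$, and put
$$
l_2=\alpha_2(R)+1,\quad R^*=\alpha_1^{-1}(l_2)+\sqrt{2l_2},\quad c=\tfrac12(\alpha_3(\rho)-\gamma),\quad T_0=\frac{\alpha_2(R)}c+1 .
$$
For $\lambda\le1$, the set $\{L_\lambda<l_2\}$ lies in $\mathcal B_{R^*}$. Outside this ball, replace $f(x,u)$ by its value at the projection of $x$ onto the ball. This does not affect trajectories that stay in the ball.

Put $V=\min(L_\lambda,l_2)$ and $p=\zeta\,\mathbb I\{L_\lambda<l_2\}$. By (19) and (21), the hypotheses of Subsection B hold, with $C_0$ depending on $\lambda$. By (4), (20) and (21), there is $\lambda_0$ such that, for $\lambda\le\lambda_0$,
$$
l_0\le V(x)<l_2\ \Rightarrow\ h(x)+\eta/\kappa\le-c,\qquad V(x)\le l_1\ \Rightarrow\ \|x\|\le r. \tag{22}
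$$

We may assume $w\le1$. Stop $M$ at time $T$, and apply Lemma 2 on a horizon $N\delta\in[T+3,T+4]$ with $\vartheta=\delta+w^{2/3}$. The right side of (9) is then at most $C\vartheta$. By (2) and Doob's inequality, $\mathbb E\sup_t\|W_t\|\le2w$.

Call an index $k$ *good* if $|B_k|\le\vartheta^{-1/2}\,\delta\sum_i|B_i|$. Any $\lceil\sqrt\vartheta/\delta\rceil$ consecutive indices include a good one. Given $k_1\le k_2\le T/\delta$, move each forward to the first good index and apply (8). The moves change the values of $V$ and the sum by at most $C(\sqrt\vartheta+\sup_t\|W_t\|)$. Hence, simultaneously for all such $k_1,k_2$,
$$
V_{k_2}-V_{k_1}\le\delta\sum_{k_1\le k<k_2}(h_k+\eta/\kappa)+\Delta_1,\qquad\mathbb E\Delta_1\le C\sqrt\vartheta, \tag{23}
$$
with $\Delta_1\ge0$. Let $\Delta_2$ be the largest oscillation of $V(X_t)$ over one sampling interval. Then $\mathbb E\Delta_2\le C(\delta+w)$. By Markov's inequality, the event
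$$
\Delta_1+2\Delta_2<\min(1,l_1-l_0)
$$
has probability at least $1-C\sqrt\vartheta$.

On this event, we show by induction on $k\le T/\delta$ that
$$
V(X_t)\le\max\big(\alpha_2(R)-ct_k,\ l_0\big)+\Delta_1+2\Delta_2<l_2,\qquad t\in[t_k,t_{k+1}]. \tag{24}
$$
Let $k_1\le k$ be the least index such that $V_i\ge l_0$ for all $k_1\le i<k$. Either $k_1=0$ and $V_{k_1}\le\alpha_2(R)$, or $V_{k_1-1}<l_0$ and $V_{k_1}\le l_0+\Delta_2$. By the induction hypothesis, (22) applies at all indices $k_1\le i<k$. Then (23) gives (24).

By (24), the state stays in $\mathcal B_{R^*}$ on $[0,T]$, and $V(X_t)\le l_1$ on $[T_0,T]$. Together with (22) and $\sqrt\vartheta\le\delta^{1/2}+w^{1/3}$, this proves (C1).

**(C2).** By (21), $\|x-y\|\le2\lambda^2\mathrm{Lip}_L$ and $\|\zeta\|\le2\,\mathrm{Lip}_L$. Lemma 2 thus applies to $V=L_\lambda\ge0$ and $p=\zeta$. By (20),
$$
h(x)\le-\alpha_3(\|y(x)\|)+4\lambda^2\mathrm{Lip}_f\mathrm{Lip}_L^2 .
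$$
Take $\vartheta=\delta+\bar\sigma^{2/3}$, and let $N\to\infty$ with $\delta$ fixed. The right side of (9) is at most $CN\delta\vartheta+o(N)$. Hence some deterministic $k_2\in[N-\sqrt N,N]$ has $\mathbb E|B_{k_2}|=o(N)$. Take expectations in (8) with $k_1=0$, and divide by $N\delta$. The omitted terms $k_2\le k<N$ are negligible because $h$ is bounded. ∎

### D. Proof of Corollary 1

For item 1, take $Y_u=u$ and $M=W$.

For item 2, let $N_0=0$. Variation of constants gives (2) with $M=\theta(Z_0+N)$ and $K(\tau)=1-e^{-\tau/\theta}$. Then $1/G(q)=1+\theta q$, which has the form (3). Stationarity gives $\mathbb E\|N_T\|^2=2T\theta^{-1}\mathbb E\|Z_0\|^2$, and the formula for $w$ follows.

For item 3, we use the two-sided exit formula [11, Theorem 1.2]. A non-monotone Lévy process without upward jumps, started at $\tau\in[0,T]$, leaves this interval at the top with probability $\mathsf W(\tau)/\mathsf W(T)$. Here the scale function $\mathsf W$ has Laplace transform $1/\psi$. If the process tends to $+\infty$, then $\mathsf W$ is proportional to its survival function.

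For the stable process with $\psi(q)=q^{H+1/2}$, the exit probability is $(\tau/T)^{H-1/2}$. Shorten all jumps longer than $2T$ to length $2T$. This leaves the exit probability unchanged and makes the mean positive. The survival function of the new process therefore equals $K(T)(\tau/T)^{H-1/2}$ on $[0,T]$. Take $M=T^{H-1/2}\sigma B/K(T)$. ∎

### E. Proof of Theorem 2

The control Lyapunov function will locally equal the smallest coordinate plus one. An exact policy must decrease the smallest coordinate at full speed, but it may increase the others. We arrange that, at each sampling instant, the smallest coordinate is one which the noise is about to raise.

#### 1) A noise profile

Put $\hat K(t)=K(\hat\delta t)$ and $c_j=\hat K(j+1)-\hat K(j)$.

**Lemma 3.** In case (b), and for a suitable $\hat\delta$ in case (a), we have $c_0\ne0$, and there are

- an integer $\ell\ge1$ and a number $v>1$,
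- numbers $g_0,\dots,g_{\ell-1}>0$ and $g_\ell=0$,
- numbers $E^*_0,\dots,E^*_\ell$ with $E_0^*\ne0$ and $E^*_\ell=0$,

such that $z_j=\sum_{i\le j}c_{j-i}E_i^*$ satisfies
$$
z_j=g_{j+1}-g_j+v\quad(0\le j<\ell),\qquad z_\ell>v-\eta. \tag{25}
$$

*Proof.* Whenever $c_0=K(\hat\delta)\ne0$, define $a_1,a_2,\dots$ by
$$
c_j=\sum_{i=1}^ja_ic_{j-i},\qquad j\ge1. \tag{26}
$$
Then $c_0E_j^*=z_j-\sum_{i=1}^ja_iz_{j-i}$. So $z_0,\dots,z_{\ell-1}$ can be prescribed freely. If they are as in (25) and $E_\ell^*=0$, then
$$
z_\ell=v\sum_{i=1}^\ell a_i+\sum_{i=1}^{\ell-1}(a_{i+1}-a_i)\,g_{\ell-i}-a_\ell g_0. \tag{27}
$$
It suffices to make this exceed $v-\eta$. A small change of $g_0$ then ensures $E_0^*\ne0$.

*Case (b).* Use (6) with $\delta=\hat\delta$ at the points $\tau=j\hat\delta$, $j\ge1$. Since $K(0)=0$, it gives $a_i=\nu\{[s]\ge i\hat\delta\}\ge0$. Summing (26) over $j$ yields $\sum a_i=1-K(\hat\delta)$. Choose $1<v<\eta/K(\hat\delta)$, then $\ell$ large, and then the $g_j$ small.

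*Case (a).* Suppose that $a_1\ge a_2\ge\dots\ge0$ fails for some $\hat\delta$ with $K(\hat\delta)\ne0$. For a suitable $\ell$, some $g_j$ then has a positive coefficient in (27). Take $v=2$ and make that $g_j$ large.

It remains to exclude that $a_1\ge a_2\ge\dots\ge0$ holds for every $\hat\delta$ with $K(\hat\delta)\ne0$. Assume that it does. By (26), all $c_j/c_0$ are non-negative. So $K(\infty)\ne0$, and we may normalize $K(\infty)=1$. There are arbitrarily small such $\hat\delta$, so the continuous function $K$ is non-decreasing. Also $\sum a_i=1-c_0$, and
$$
\Big(\sum_{j\ge0}c_je^{-qj\hat\delta}\Big)^{-1}=1+\int(1-e^{-qx})\,\Pi_{\hat\delta}(dx),
$$
where $\Pi_{\hat\delta}$ has mass $a_i/c_0$ at $i\hat\delta$. The left side tends to $1/G(q)$ as $\hat\delta\to0$.

Taking $q=1$ shows that the measures $(1-e^{-x})\Pi_{\hat\delta}(dx)$ have bounded mass. A subsequence converges weakly on $[0,\infty]$. Therefore
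$$
1/G(q)=1+b_\infty+bq+\int_{(0,\infty)}(1-e^{-qx})\,\Pi(dx),
$$
where $b$ and $b_\infty$ are the limit masses at $0$ and $\infty$, and $\Pi$ is the vague limit of $\Pi_{\hat\delta}$ on $(0,\infty)$. Since $G(0+)=1$, we have $b_\infty=0$.

The step functions $x\mapsto a_{\lceil x/\hat\delta\rceil}/(c_0\hat\delta)$ are non-increasing. By the mass bound, they are locally uniformly bounded on $(0,\infty)$. Helly's theorem shows that $\Pi$ has a non-increasing density. Thus (3) holds, contrary to (a). ∎

#### 2) The system

Let $f(x,u)=u$ and $\mathbb U=[-1,\bar u]^n$, with $n$ and $\bar u\ge1$ to be fixed. Writing $m(x)=\min_ix^i$, put
$$
L(x)=\max\big(\|x\|_\infty,\ \min(2m(x),\,m(x)+1)\big).
$$
This function is $2$-Lipschitz, and $\|x\|/\sqrt n\le L(x)\le2\|x\|$. For $x\ne0$, the second entry of the maximum is active only if all coordinates are positive. Hence the control $u^i=-\operatorname{sign}x^i$ decreases $L$ at a rate of at least one. So $L$ is a control Lyapunov function with $\alpha_3=1$ on $(0,\infty)$.

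In each coordinate, $L$ is non-increasing on the negative half-line and non-decreasing on the positive one. Thus $\zeta^i(x)\ge0$ if $x^i\ge0$, and $\zeta^i(x)\le0$ otherwise. The *default policy*, given by $u^i=-1$ for $x^i\ge0$ and $u^i=\bar u$ otherwise, is therefore a $(\lambda,0)$-policy for every $\lambda$.

We will modify it on a countable subset of
$$
\mathcal T=\{x:\ m(x)\ge3/2,\ \ \|x\|_\infty\le m(x)+1/2\}.
$$
Let $x\in\mathcal T$ and $\lambda\le1/4$. By (21), every minimizer $y$ is within $4\lambda^2\le1/4$ of $x$, and $L=m+1$ on that ball. The possible values of $\zeta(x)$ are thus the coordinate unit vectors whose indices attain $m(x)$.

Call $u^i+1\ge0$ the *push* on coordinate $i$. On $\mathcal T$, Definition 2 only requires that some smallest coordinate receive a push of at most $\eta$.

#### 3) The input

Fix $\underline g>0$ smaller than $1$, than $z_\ell+\eta-v$, and than all of $g_0,\dots,g_{\ell-1}$. Let $P$ be a large even integer, and let $\iota\in(0,1)$ be small with $\hat K(\iota)\ne0$. Below, $o(1)$ denotes a quantity that is arbitrarily small when $P$ is large and $\iota$ is small, uniformly in time and in the random signs.

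The input $M$ is constant except at the times $(k-\iota)\delta$, $k\ge1$, when it jumps by $\delta E_k$. Let $\varsigma_1,\varsigma_2,\dots$ be independent fair signs. There are $n=P2^\ell+2$ coordinates, of three kinds.

- *Runners* are indexed by $i\in\{1,\dots,P\}$ and $\omega=(\omega_0,\dots,\omega_{\ell-1})\in\{\pm1\}^\ell$. Such a runner begins a *run* at each step $k_0\in\{i,i+P,i+2P,\dots\}$. It has $E_{k_0+j}=E_j^*\omega_j\varsigma_{k_0+j}$ for $0\le j<\ell$, and no other jumps. It is *on track* at step $k_0+j$, $j<\ell$, if $\omega_l=\varsigma_{k_0+l}$ for all $l\le j$. For each $k_0\ge1$, exactly one runner starting at $k_0$ stays on track throughout its run. We call it the *winner*.
- The *starter* jumps only at steps $1,\dots,\ell$. Its intended jumps are those whose convolution with $(c_j)$ equals $v,\dots,v,v+\underline g$ at these steps. Each jump independently takes its intended value with probability $1-\bar p/\ell$. Otherwise it takes the value that makes its mean zero.
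- The *register* has no noise.

In its natural filtration, $M$ is a martingale with $\mathbb E\|M_t\|^2\le C\delta(t+\delta)$. From now on we work on the event that the starter's jumps are as intended. This event has probability at least $1-\bar p$.

The noise increment of a coordinate over $[t_k,t_{k+1}]$ is $\delta\xi_k$, where
$$
\xi_k=\sum_{l\ge1}E_l\big(\hat K(k+1-l+\iota)-\hat K(k-l+\iota)\big).
$$
The quantity $\hat\xi_k=\xi_k-E_{k+1}\hat K(\iota)$ is determined by $\varsigma_1,\dots,\varsigma_k$, and $\xi_k-\hat\xi_k=o(1)$.

A runner's jumps lie in $\ell$ residue classes modulo $P$. With $C_1$ equal to $\ell\max_j|E_j^*|$ times the total variation of $K$, this gives
$$
\Big|\sum_{k_1\le k<k_2}\xi_k\Big|\le C_1\Big(1+\frac{k_2-k_1}P\Big). \tag{28}
$$
The function $K$ is continuous, and its variation on $[t,\infty)$ tends to zero as $t\to\infty$. Consequently:

- $\xi_k=o(1)$ during the $P/2$ steps before a run;
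- the winner has $\xi_{k_0+j}=z_j+o(1)$ for $0\le j\le\ell$.

#### 4) The control

Write each coordinate at time $t_k$ as
$$
2+\delta\big((v-1)k-v+\Gamma_k\big),
$$
and call $\Gamma_k$ its *gap*. Then $\Gamma_0=v$, and $\Gamma_{k+1}=\Gamma_k+\text{push}_k-v+\xi_k$.

Give a runner the target $g_k^*=g_{j+1}$ if it is on track at step $k=k_0+j$, and $g_k^*=\underline g$ otherwise. Push it by $(g_k^*-\Gamma_k+v-\hat\xi_k)^+$. Then
$$
\Gamma_{k+1}=\max\big(g_k^*+\xi_k-\hat\xi_k,\ \ \Gamma_k-v+\xi_k\big). \tag{29}
$$
Unrolling this Lindley recursion gives, for $k\ge1$,
$$
\Gamma_k=\max_{0\le k'<k}\Big(g_{k'}^*+\xi_{k'}-\hat\xi_{k'}+\sum_{k'<l<k}(\xi_l-v)\Big). \tag{30}
$$
For $P>2C_1$, (28) and (30) show that the gaps are uniformly bounded.

Consider (30) at the start $k=k_0$ of a run. The terms with $k'\ge k_0-P/2$ are at most $\underline g+o(1)$. The other terms are negative for large $P$, by (28). Hence $\Gamma_{k_0}\le g_0$. By (25), (29) and induction, the winner has $\Gamma_{k_0+j}\le g_j+o(1)$ for $j\le\ell$. Its last target is $g_\ell=0$, so
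$$
\Gamma_{k_0+\ell}=o(1).
$$
By (29), a runner's gap at any step $k\ge1$ is at least $\underline g-o(1)$, unless it has just completed a run as the winner.

The starter receives no push at steps $0,\dots,\ell$. Its gap is $o(1)$ at steps $1,\dots,\ell$, and $\underline g+o(1)$ at step $\ell+1$. From then on it is pushed like a runner with target $\underline g$. Its gap stays bounded and at least $\underline g-o(1)$.

The register is given the gap $\Gamma_1=2$. At each later step it may be given any gap in $[1,2]$. The required push is non-negative because $v>1$.

We now check the push on the smallest coordinate.

- At step $0$, all coordinates are equal, and the starter receives no push.
- At steps $1,\dots,\ell$, the starter is smallest and receives no push.
- At step $k_0+\ell$, $k_0\ge1$, the winner is smallest. Its push is $(\underline g+v-z_\ell+o(1))^+$, which is at most $\eta$ by the choice of $\underline g$.

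Fix $P$ and $\iota$ so that all these statements hold. The pushes are bounded independently of $\delta$, which determines $\bar u$. The gaps are bounded, and the state moves by $O(\delta)$ within a step. So $|X^i_t-2-(v-1)t|\le C\delta$ for all $i$ and $t$. For small $\delta$, all sampled states lie in $\mathcal T$.

#### 5) A single memoryless policy

Fix a strictly decreasing sequence of such periods $\delta\to0$. So far, the control depends on the *history* $(\delta;\varsigma_1,\dots,\varsigma_k)$. The control at $k=0$ is the same for all $\delta$.

Enumerate the countably many histories with $k\ge1$ so that each comes after its predecessors. For each in turn, choose the next value of the register coordinate within the available interval. Choose it to differ from all earlier choices, from $2$, and from all the numbers $2+\delta$.

Histories with different predecessors then have different register values. Two histories with the same predecessor differ in the runners that have just started, because $E_0^*\hat K(\iota)\ne0$. Thus every sampled state other than $x_0$ determines its history.

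Define $\mu$ on these countably many states as the control constructed above, and elsewhere as the default policy. This is a Borel $(\lambda,\eta)$-policy for every $\lambda\le1/4$, and it generates the trajectories described. ∎

### F. Proof of Corollary 2

Survival functions remain survival functions when their argument is rescaled, and a constant gain can be absorbed in $M$. Thus (C1) with $\gamma=0$ shows that statement 1 implies statement 2. If statement 1 fails, Theorem 2(a) with $\theta=\delta/\hat\delta$, $r=1$ and $R=2\sqrt n$ contradicts statement 2. ∎
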